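# A Short Regret Proof for Budget-Aware Online Control of Edge Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin, Jiao, Qian, Zhang, and Lu control federated learning on streaming data with a primal-dual rule for local iterations and a bandit rule for edge selection. Their main theorem bounds the regret by $O(\tau_B^{\nu}+\log\tau_B)$, where $\tau_B$ is the stopping time and $\nu<1$. We give a short proof of this bound whose only external ingredient is Hoeffding's inequality. Moving the comparator toward an interior point cancels the drift of the constraints, so the usual preliminary bound on the Lagrange multipliers is unnecessary. The published statement needs two corrections, which we justify by a counterexample: the benchmark cannot foresee the random delays, and the exploration bonus must be infinite when its denominator is not positive. We prove the corrected theorem with the published rates. Under the original variation hypothesis, we also characterize the instances on which the bound holds against the uncorrected benchmark.**

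***Index Terms*—Federated Learning, Dynamic Regret, Long-Term Constraints, Budgeted Bandits.**

## I. Introduction

An edge federated learning system decides in every epoch how many local iterations to run and which edge to rent for aggregation. Jin et al. [1] make both decisions online until a budget $B$ is exhausted. Their main result, Theorem 2 of [1], is a sub-linear bound on the regret in total latency. Its proof meets three difficulties.

First, each iteration number is chosen using the constraints of the previous epoch. The resulting error is the change in the constraints times a Lagrange multiplier. Following Chen, Ling, and Giannakis [2], the existing proof bounds all multipliers by a separate contradiction argument before turning to the regret.

Second, the horizon is random and depends on the selected edges. The existing proof imports regret and stopping-time estimates for budgeted bandits [3].

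Third, the schema and its benchmark stop at different times. The existing proof connects them through several intermediate optima.

We remove the first difficulty by choosing a comparator whose slack equals the next change in the constraints. The error then cancels, however large the multiplier is, and one inequality gives both the regret and the constraint violation. For the other two, we count the selections of slow edges up to a deterministic time. This count controls both the excess delay and the difference between the stopping times. Appendices A, B, and D contain the entire regret proof.

We do not prove the literal statement of [1], because it is false: no online algorithm has sub-linear regret against an optimum that knows the realized delays. Our benchmark consists of the two comparators in Lemmas 3 and 4 of [1], namely the per-epoch optimal iteration number and the best edge.

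## II. Modeling and Formulation

### A. System Settings and Models

**Local Training:** Iteration numbers lie in $X=[1,\rho_{\max}]$, where $\rho_{\max}$ is an integer. Put $D=\rho_{\max}-1$. One iteration takes time $h_{it}>0$ on device $i\le N$ in epoch $t$. The latency and the constraint vector are

$$f_t(\rho)=H_t\rho,\qquad H_t=\sum_i h_{it},$$

$$\boldsymbol g_t(\rho)=\big(\omega_t\rho^{-\alpha}-\kappa,\ h_{1t}\rho-\pi,\ \dots,\ h_{Nt}\rho-\pi\big).$$

Here $\pi$ is the load limit, $\alpha\in(1/2,1)$, and $\omega_t\ge0$ is the convergence coefficient written $\varpi_t/\varepsilon$ in [1]. We allow any $\kappa\in(0,1/2]$. The value $\Xi_1(B)/\Xi_2(B)$ used in [1] tends to $1/2$ from below. Every coordinate of $\boldsymbol g_t$ is convex.

**Global Aggregation:** There are $K$ edges. In epoch $t$, edge $e$ has price $r_{et}$ and total transmission and aggregation delay $\psi_{et}$. The delay vectors are independent and identically distributed over time, with means $\mu_e$. Only the delay of the selected edge is observed. All other inputs are arbitrary sequences, fixed in advance and revealed online.

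### B. Problem Formulation and Benchmark

**Control Problem:** A plan chooses an integer $\bar\rho_t\in X$ and an edge $e_t$ in each epoch. Its stopping time and latency are

$$\tau_B=\max\Big\{n:\sum_{t\le n}r_{e_tt}\le B\Big\},\qquad \bar{\mathcal P}=\sum_{t\le\tau_B}\big(f_t(\bar\rho_t)+\psi_{e_tt}\big).$$

The aim is to minimize latency subject to the load limits $h_{it}\bar\rho_t\le\pi$ and the convergence constraint

$$\sum_{t\le\tau_B}\omega_t\bar\rho_t^{-\alpha}\le\tau_B. \tag{1}$$

As in [1], an online plan need only meet the load limits in the long run.

**Benchmark:** Let $\mathcal P^*$ be the optimal latency when all realized inputs are known. The regret is defined in [1] as $E[\bar{\mathcal P}-\mathcal P^*]$.

**Proposition 1.** *On an instance satisfying all assumptions of Section IV, every online algorithm has $E[\bar{\mathcal P}-\mathcal P^*]\ge B/10$ for all large integers $B$.*

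*Proof.* See Appendix E. □

We therefore use the comparators

$$\rho_t^*=\arg\min\{f_t(\rho):\rho\in X,\ \boldsymbol g_t(\rho)\preceq\boldsymbol 0\},\qquad e^*=\arg\min_e\mu_e .$$

Renting $e^*$ in every epoch has its own deterministic stopping time $\tau^\circ$. The benchmark is

$$\mathcal P^\circ=\sum_{t\le\tau^\circ}\big(f_t(\rho_t^*)+\psi_{e^*t}\big).$$

Requiring $\rho_t^*$ to be an integer could only increase $\mathcal P^\circ$, so our upper bound covers that case too.

## III. Online Algorithm

We recall the schema of [1].

### A. Control of Local Model Updates

Start from $\rho_1\in X$ and $\boldsymbol\lambda_1=\boldsymbol 0$. With step sizes $\gamma_1,\gamma_2>0$, set

$$\boldsymbol\lambda_{t+1}=[\boldsymbol\lambda_t+\gamma_2\boldsymbol g_t(\rho_t)]^+, \tag{2}$$

$$\rho_{t+1}=\arg\min_{\rho\in X}\Big\{f_t(\rho)+\boldsymbol\lambda_{t+1}^\top\boldsymbol g_t(\rho)+\frac{(\rho-\rho_t)^2}{2\gamma_1}\Big\}. \tag{3}$$

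These iterates are deterministic. The devices run $\bar\rho_t\in\{\lfloor\rho_t\rfloor,\lceil\rho_t\rceil\}$ iterations, rounded independently of the delays so that $E[\bar\rho_t]=\rho_t$.

### B. Control of Global Model Aggregation

Every edge is tried once before the first epoch. At the start of epoch $t$, let $p_e$ be the number of observations of edge $e$ and $\hat\mu_e$ their average. With $r$ a known lower bound on the prices, put

$$s_e=\sqrt{\frac{2\log t}{p_e}},\qquad q_e=\begin{cases}\dfrac{(1+1/r)\,s_e}{r-s_e},&s_e<r,\\[2mm] +\infty,&s_e\ge r.\end{cases} \tag{4}$$

The schema selects an edge $e_t$ minimizing the index $\hat\mu_e-q_e$.

The second case of (4) is our correction. We also recompute every $q_e$ in every epoch. This follows the formula in the text of [1], whereas its pseudocode updates only the selected edge. Appendix E shows that, without the correction, both versions can have linear regret even against $\mathcal P^\circ$.

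## IV. Theoretical Analysis

We treat the two rules separately and then combine them. No plan lasts more than $T=\lfloor B/r\rfloor$ epochs. For the analysis, we let both rules continue until $T$. Define

$$v_t=\max_{\rho\in X}\big\|[\boldsymbol g_{t+1}(\rho)-\boldsymbol g_t(\rho)]^+\big\|,\qquad V_1=\sum_{t<T}|\rho_{t+1}^*-\rho_t^*|,\qquad V_2=\sum_{t<T}v_t .$$

All constants below, including those in $O(\cdot)$, are independent of $B$.

**Assumption 1:** $H_t\le G$, and $\|\boldsymbol g_t\|\le M$ on $X$.

**Assumption 2:** There are $\varsigma>0$ and points $\hat\rho_t\in X$ such that $\boldsymbol g_t(\hat\rho_t)\preceq-\varsigma\boldsymbol 1$ and $v_t\le\varsigma$.

**Assumption 3:** Units are chosen so that $\psi_{et}\in[0,1]$ and $0<r\le r_{et}\le1$. The gap $\Delta_e=\mu_e-\mu_{e^*}$ is positive for $e\ne e^*$.

**Assumption 4:** $V_1+V_2=O(B^\beta)$ and $\gamma_1,\gamma_2=\Theta(B^{-c})$, where $\beta\ge0$, $c>0$, and $\beta+c<1$.

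Assumptions 1 and 2 follow from Assumptions 2 and 3 of [1]. Assumption 3 spells out the boundedness and gap conditions that [1] needs when it invokes [3]. Appendix H of [1] treats $V_1$ and $V_2$ as constants, which is the case $\beta=0$ of Assumption 4.

**Lemma 1.** *For every $n\le T$,*

$$\sum_{t\le n}\big(f_t(\rho_t)-f_t(\rho_t^*)\big)+\frac{\|\boldsymbol\lambda_{n+1}\|^2}{2\gamma_2}\le\Lambda,$$

*where*

$$\Lambda=\frac{(\gamma_1G^2+\gamma_2M^2)T}{2}+\Big(G+\frac D{\gamma_1}\Big)\Big(D+V_1+\frac{DV_2}{\varsigma}\Big).$$

*Proof.* See Appendix A. □

**Lemma 2.** *The number $W$ of epochs $t\le T$ with $e_t\ne e^*$ satisfies*

$$E[W]\le3K+\sum_{e\ne e^*}\frac{50\log T}{r^4\Delta_e^2}.$$

*Proof.* See Appendix B. □

**Theorem 1 (Constraints).** *Let $F=\sqrt{2(\Lambda+GDT)/\gamma_2}$, so that $F=O(B^{(1+c)/2})$. For every device $i$,*

$$E\Big[\sum_{t\le\tau_B}(h_{it}\bar\rho_t-\pi)\Big]\le F.$$

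*For all sufficiently large $B$, the convergence constraint (1) holds on every outcome.*

*Proof.* See Appendix C, using Lemma 1. □

In [1], constraint (1) is further converted into a bound on the training loss. That step concerns the local solver and model averaging. It plays no part in the regret theorem, and we neither use nor reprove it.

**Theorem 2 (Regret).** *With $\nu=\max\{1-c,\ \beta+c\}<1$,*

$$E[\bar{\mathcal P}-\mathcal P^\circ]\le\Lambda+O(\log B)=O(B^\nu+\log B).$$

*Since $\lfloor B\rfloor\le\tau_B\le B/r$ on every outcome, this is $O(\tau_B^\nu+\log\tau_B)$.*

*Proof.* See Appendix D, using Lemmas 1 and 2. □

Taking $c=1/3$ gives $\nu=\max\{2/3,\beta+1/3\}$, and taking $c=(1-\beta)/2$ gives $\nu=(1+\beta)/2$. These are the two rates in Appendix H of [1]. Our constant involves $1/\varsigma$, where those of [1], [2] involve $1/(\varsigma-\max_t v_t)$.

The last result shows what remains of the statement for other benchmarks. It is not needed for either theorem.

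**Proposition 2.** *If $\beta=0$, then $E[\bar{\mathcal P}-\mathcal P^\circ]\ge-O(B^{(3+c)/4})$. Consequently, for any benchmark $\mathcal Q$, the following are equivalent:*

*(i) $E[\bar{\mathcal P}-\mathcal Q]\le O(B^{a})$ for some $a<1$;*

*(ii) $E[\mathcal P^\circ-\mathcal Q]\le O(B^{b})$ for some $b<1$.*

*Proof.* See Appendix F. □

For $\mathcal Q=\mathcal P^*$, condition (ii) is a property of the instance alone. When it holds, Theorem 2 gives the bound of [1] against the original benchmark. When it fails, that bound is false for the schema.

## V. Related Works

We group earlier work by the rule it concerns.

**Online Optimization with Long-Term Constraints:** Rules (2) and (3) are the modified saddle-point method of Chen et al. [2]. Theirs is the closest earlier proof, and the rates are due to them. The path-length telescoping in Appendix A comes from Zinkevich [4], and the use of $\|\boldsymbol\lambda_t\|^2$ is the standard drift argument [5]. Liu et al. [6] derive regret and violation from a common inequality for a different update. Tightened constraints appear in [7], [8]. Hamoud et al. [9] tighten by a bound on the one-step variation inside their algorithm, to keep every decision feasible. Recent work [10], [11] designs further algorithms for more general settings.

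Mixing an optimum with an interior point is also a standard device. What we add is its use, by the amount $v_t$ and only in the analysis, to eliminate the multiplier bound for the unchanged method of [2]. That bound remains useful for other purposes. It gives violation $O(B^{2c})$, which matches ours at $c=1/3$ and is better for $c<1/3$.

**Bandits with Budgets:** The finite branch of (4) comes from Ding et al. [12] and Zhou and Tomlin [3]. Their indices rank reward-to-cost ratios, while the index of [1] ranks delays, so we prove Lemma 2 directly. Its proof is the counting argument of Auer et al. [13]. Relating the stopping time to the number of suboptimal plays is also a known idea [3], [14].

## VI. Conclusion

Once its benchmark and bonus are corrected, the regret theorem of [1] follows from one telescoping inequality and one count. It needs no preliminary multiplier bound, no theorem on budgeted bandits, and no intermediate optima.

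## Appendix

### A. Proof of Lemma 1

*Proof.* For $t<n$, define the shifted comparator

$$u_t=\Big(1-\frac{v_t}{\varsigma}\Big)\rho_t^*+\frac{v_t}{\varsigma}\,\hat\rho_t\in X.$$

Convexity gives $\boldsymbol g_t(u_t)\preceq-v_t\boldsymbol 1$. Hence, for all $\rho\in X$,

$$\boldsymbol g_{t+1}(\rho)\preceq\boldsymbol g_t(\rho)+v_t\boldsymbol 1\preceq\boldsymbol g_t(\rho)-\boldsymbol g_t(u_t). \tag{5}$$

Write $d_t(u)=\big((u-\rho_t)^2-(u-\rho_{t+1})^2\big)/(2\gamma_1)$. The objective in (3) is $1/\gamma_1$-strongly convex, so its value at $u_t$ exceeds its minimum by at least $(u_t-\rho_{t+1})^2/(2\gamma_1)$. That is,

$$f_t(\rho_{t+1})+\frac{(\rho_{t+1}-\rho_t)^2}{2\gamma_1}+\boldsymbol\lambda_{t+1}^\top\big(\boldsymbol g_t(\rho_{t+1})-\boldsymbol g_t(u_t)\big)\le f_t(u_t)+d_t(u_t).$$

Completing the square shows that the first two terms sum to at least $f_t(\rho_t)-\gamma_1G^2/2$. We bound the third from below by (5). On the right, $f_t+d_t$ is affine with absolute slope at most $L=G+D/\gamma_1$, and $|u_t-\rho_t^*|\le Dv_t/\varsigma$. Therefore

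$$f_t(\rho_t)-f_t(\rho_t^*)+\boldsymbol\lambda_{t+1}^\top\boldsymbol g_{t+1}(\rho_{t+1})\le d_t(\rho_t^*)+\frac{\gamma_1G^2}2+\frac{LDv_t}{\varsigma}. \tag{6}$$

Two sums now telescope. Squaring (2) gives $\|\boldsymbol\lambda_{t+1}\|^2\le\|\boldsymbol\lambda_t\|^2+2\gamma_2\boldsymbol\lambda_t^\top\boldsymbol g_t(\rho_t)+\gamma_2^2M^2$. Since $\boldsymbol\lambda_1=\boldsymbol 0$,

$$\sum_{t<n}\boldsymbol\lambda_{t+1}^\top\boldsymbol g_{t+1}(\rho_{t+1})\ge\frac{\|\boldsymbol\lambda_{n+1}\|^2}{2\gamma_2}-\frac{\gamma_2M^2n}{2}.$$

Since $(\rho_t^*-\rho_t)^2-(\rho_{t-1}^*-\rho_t)^2\le2D|\rho_t^*-\rho_{t-1}^*|$,

$$\sum_{t<n}d_t(\rho_t^*)\le\frac{D^2+2DV_1}{2\gamma_1}.$$

Sum (6) over $t<n$, insert these two bounds, and add $f_n(\rho_n)-f_n(\rho_n^*)\le GD$. The lemma follows because $GD+(D^2+2DV_1)/(2\gamma_1)\le L(D+V_1)$. □

### B. Proof of Lemma 2

*Proof.* Hoeffding's inequality [15] states that an average of $p$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2\exp(-2ps^2)$.

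Each edge is selected before its delay is drawn, so we may read its successive observations from an i.i.d. list generated in advance. Call epoch $t$ *bad* if, for some edge $e$ and some $p\le t$, the average of the first $p$ entries differs from $\mu_e$ by more than $\sqrt{2\log t/p}$. This has probability at most $2Kt^{-3}$. The expected number of bad epochs is thus at most $3K$.

Suppose that $e\ne e^*$ is selected in an epoch $t\le T$ that is not bad. Every counter is at most $t$, and $q_{e^*}\ge s_{e^*}$, so

$$\mu_e-s_e-q_e\le\hat\mu_e-q_e\le\hat\mu_{e^*}-q_{e^*}\le\mu_{e^*}.$$

If $s_e\le r/2$, then $q_e\le4s_e/r^2$, and the display gives $s_e\ge r^2\Delta_e/5$. If $s_e>r/2$, the same conclusion is immediate. Thus $p_e\le50\log T/(r^4\Delta_e^2)$. The counter $p_e$ starts at 1 and increases with each selection, so this also bounds the number of such epochs. Sum over $e\ne e^*$. □

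### C. Proof of Theorem 1

*Proof.* The sum in Lemma 1 is at least $-GDT$, so $\|\boldsymbol\lambda_{n+1}\|\le\gamma_2F$. Rule (2) gives $\gamma_2\boldsymbol g_t(\rho_t)\preceq\boldsymbol\lambda_{t+1}-\boldsymbol\lambda_t$. For all $m\le n\le T$, it follows that

$$\sum_{t=m}^n\boldsymbol g_t(\rho_t)\preceq\boldsymbol\lambda_{n+1}/\gamma_2\preceq F\boldsymbol 1. \tag{7}$$

Take $m=1$ and $n=\tau_B$. The load bound follows because the load is linear and the rounding is unbiased and independent of $\tau_B$.

For (1), note that $\bar\rho_t\ge\lfloor\rho_t\rfloor\ge\rho_t/2$. Since $\kappa\le1/2$, (7) gives

$$\sum_{t\le\tau_B}\omega_t\bar\rho_t^{-\alpha}\le2^\alpha\Big(\frac{\tau_B}2+F\Big).$$

Assumption 4 gives $\Lambda=O(B)$ and $F=O(B^{(1+c)/2})=o(B)$. As $\alpha<1$ and $\tau_B\ge\lfloor B\rfloor$, the right side is at most $\tau_B$ for large $B$. □

### D. Proof of Theorem 2

*Proof.* The schema and the benchmark rent the same edge in all but $W$ epochs. Their cumulative rents therefore differ by at most $W$ at every time up to $T$. One epoch after the earlier stopping time, one of these rents exceeds $B$, and it then grows by at least $r$ per epoch. The other stays at most $B$ until the later stopping time. Hence

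$$|\tau_B-\tau^\circ|\le1+W/r.$$

An epoch has latency at most $C=G\rho_{\max}+1$. Stopping the schema at $\tau^\circ$ instead of $\tau_B$ thus changes its latency by at most $C(1+W/r)$.

The time $\tau^\circ$ is deterministic. In each epoch up to it, $E[f_t(\bar\rho_t)]=f_t(\rho_t)$. Also, $e_t$ is independent of the current delays, so

$$0\le E[\psi_{e_tt}-\psi_{e^*t}]=E[\Delta_{e_t}]\le\Pr(e_t\ne e^*).$$

Summing over $t\le\tau^\circ$ and using Lemma 2, we obtain

$$\Big|E[\bar{\mathcal P}-\mathcal P^\circ]-\sum_{t\le\tau^\circ}\big(f_t(\rho_t)-f_t(\rho_t^*)\big)\Big|\le E[W]+C\Big(1+\frac{E[W]}r\Big)=O(\log B). \tag{8}$$

By Lemma 1, the sum in (8) is at most $\Lambda$. By Assumption 4, $\Lambda=O(B^{1-c}+B^{\beta+c})$. □

### E. Proof of Proposition 1

*Proof.* Take one device, $X=[1,2]$, $h_{1t}=1$, $\pi=3$, $\omega_t=1/8$, and $\kappa\ge1/4$, as holds in [1] for large $B$. Then $\rho_t^*=1$ has slack $1/8$, and $V_1=V_2=0$. Let $r$ and all prices equal 1, so that every plan lasts $B$ epochs.

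There are two edges. Edge 1 has delay $0.2$ or $1$ with equal probability, and edge 2 always has delay $0.8$. The offline optimum runs one iteration and picks the faster edge in each epoch, so $E[\mathcal P^*]=1.5B$. An online choice has expected delay at least $0.6$, so $E[\bar{\mathcal P}]\ge1.6B$. □

The same instance justifies the correction in (4). With probability $1/2$, the initial trial of edge 1 returns 1. While that edge is unselected, its uncorrected bonus is never positive. The pseudocode of [1] leaves it at 0, and the formula makes it 0 for $t=1$ and negative for $t\ge2$. Its index is therefore at least 1.

Meanwhile, edge 2 has $p_2\ge t>2\log t$, so its bonus is nonnegative and its index is at most $0.8$. By induction, edge 2 is selected forever. The expected regret against $\mathcal P^\circ$ is at least $\frac12\cdot0.2B=B/10$.

### F. Proof of Proposition 2

*Proof.* Evaluating $v_t$ at $\rho=1$ shows that the increases of $\omega_t$, and those of each $h_{it}$, total at most $V_2=O(1)$. These sequences are bounded, so their decreases also total $O(1)$. Hence $(\omega_t,H_t,\rho_t^*)$ has total variation $O(1)$ on $[1,T]$.

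Let $g_t^0$ be the first coordinate of $\boldsymbol g_t$. Since $\rho_s^*$ is the least feasible point in epoch $s$, it is either 1 or a zero of $g_s^0$. In the first case put $m_s=0$, and otherwise put $m_s=H_s\rho_s^*/(\alpha\kappa)$. Then $m_s=O(1)$, since $\kappa\ge\varsigma$, and

$$f_s(\rho)-f_s(\rho_s^*)\ge-m_s\,g_s^0(\rho)\qquad(\rho\in X).$$

This is immediate in the first case. In the second, it is the tangent inequality for $g_s^0$ at $\rho_s^*$.

Cut $[1,\tau^\circ]$ into $O(B/\ell)$ blocks of length at most $\ell=\lceil B^{(3+c)/4}\rceil$. Consider a block $I$ that starts at $s$ and on which the total variation is $\delta_I$. Replacing $f_s,\rho_s^*,g_s^0$ by $f_t,\rho_t^*,g_t^0$ for $t\in I$ changes each side of the last display by $O(\delta_I)$. With (7), this gives

$$\sum_{t\in I}\big(f_t(\rho_t)-f_t(\rho_t^*)\big)\ge-m_s\sum_{t\in I}g_t^0(\rho_t)-O(\ell\delta_I)\ge-O(F+\ell\delta_I).$$

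The sum over all blocks is at least $-O(BF/\ell+\ell)=-O(B^{(3+c)/4})$, and (8) yields the lower bound.

Together with Theorem 2, this bounds $|E[\bar{\mathcal P}-\mathcal P^\circ]|$ by $O(B^{a})$ for some $a<1$. The quantities in (i) and (ii) differ by exactly $E[\bar{\mathcal P}-\mathcal P^\circ]$, so the two conditions are equivalent. □
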